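# Improving Adversarial Robustness via Task-Independent Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-labeling a shifted domain can yield a more robust classifier than pseudo-labeling the original one, but the known example builds the shifted domain from the unknown task. We ask whether one fixed unlabeled distribution can serve all tasks. For Gaussian classification with the class-mean student, we show that the factor lost by the best fixed distribution equals, up to universal constants, the $L_1$ distortion of a norm determined by the attack and the noise. Pure noise is therefore near-optimal against $\ell_p$ attacks with $p\le2$, where in-domain data can lose a factor of order $\sqrt d$. For $p\ge2$, no fixed distribution gains more than a constant factor over in-domain data. For $\ell_\infty$ attacks we determine how much task information is needed to do better, and how much confidence filtering gains. Finally, two rounds of pseudo-labeling on fixed domains are within a factor $4$ of optimal for every attack norm.

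## 1 Introduction

Robust classification can require many more labels than standard classification (Schmidt et al., 2018), and pseudo-labeled data can close this gap (Carmon et al., 2019). Deng, Zhang, Ghorbani and Zou (2021) showed that the unlabeled data may come from a shifted domain. Their Theorem 4 gives a shifted domain that is at least as good as the original one, and they interpret the shift as regularization.

In their construction, the shifted mean is the soft-thresholded mean of the task, which is already the optimal robust classifier. A regularizer, in contrast, is chosen before the task is known. This suggests a question: *can an unlabeled distribution make a classifier robust without knowing the task?*

**Our contributions.** We answer this question for the pseudo-labeling algorithm of Deng et al. We call the factor lost against the optimal robust classifier the *overhead*.

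- The least overhead of a fixed domain is an $L_1$ distortion, up to constants (Theorem 1). For $\ell_p$ attacks this gives a dichotomy at $p=2$.
- For $\ell_\infty$ attacks, we find how many bits about the task a domain must carry to reach a given overhead (Theorem 2). Domains that reveal only a set of features are optimal.
- Keeping only the most confident fraction $q$ of each class gains at most a factor $O(q^{-1/2})$. We find the exact order for $\ell_\infty$ (Theorem 3).
- A second round of pseudo-labeling removes the obstruction for every norm (Theorem 4).

**Related works.** Later guarantees for out-of-domain or generated data rely on closeness to the target (Sehwag et al., 2022; Saberi et al., 2024), or on covering it. Gowal et al. (2021) give a coverage condition, and find empirically that Gaussian samples fitted to the task help adversarial training. Self-training can remove spurious features (Chen et al., 2020), and distillation can regularize (Mobahi et al., 2020). Closest in spirit, Dang et al. (2026) improve the standard risk of a ridge teacher using isotropic covariates. To our knowledge, no earlier work optimizes robustness over all unlabeled distributions or gives lower bounds against all of them.

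The means of half-space caps of a measure trace out a convex body, called a zonoid trimmed region or metronoid (Koshevoy and Mosler, 1997; Huang and Slomka, 2017). Lemma 1(a) is this known fact. Our hard tasks combine strong and weak features as in Tsipras et al. (2019). Yang et al. (2020) used a related Banach space obstruction, cotype, to limit randomized smoothing.

## 2 Set-up

A *task* is a vector $\mu\in\mathbb R^d$, $d\ge2$. Its data have $y$ uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,\sigma^2I_d)$. The adversary adds any vector in $\varepsilon B$, where $B$ is the unit ball of a norm. The robust error is the probability that some such perturbation causes a mistake. Let
$$s=\sigma\Phi^{-1}(0.99),\qquad K=\varepsilon B+sB_2 .$$
Write $\|\cdot\|_K$ for the norm with unit ball $K$, and $\|w\|_{K^\circ}=\max_{v\in K}\langle w,v\rangle$ for its dual. If $\operatorname{sgn}\langle w,x-b\rangle$ has robust error at most $1\%$, then
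$$\langle w,\mu\rangle\ge\|w\|_{K^\circ}>0. \tag{1}$$
The converse holds when $b=0$ (Appendix A.1). Linear classifiers are optimal in this model (Bhagoji et al., 2019), so $1\%$ is achievable exactly when $\|\mu\|_K\ge1$. Likewise, $\|\mu\|_K\ge\kappa$ means that it remains achievable after $\varepsilon$ and $\sigma$ are both multiplied by $\kappa$.

**Semi-supervised learning algorithm.** A *domain* is any distribution $Q$ on $\mathbb R^d$ with finite mean. A teacher $\hat w$ ranks its points by $\langle\hat w,x\rangle$, breaking ties lexicographically and splitting an atom if necessary. The top fraction $q_+$ is labeled $+1$ and the bottom fraction $q_-$ is labeled $-1$, where $q_++q_-\le1$. If $m_\pm$ are the two class means, the student is
$$\tilde w=(m_+-m_-)/2,\qquad \tilde b=(m_++m_-)/2 .$$
The algorithm of Deng et al. has $q_++q_-=1$. Taking $q_+=q_-<1/2$ models the selection of confident examples by Carmon et al. Unless stated otherwise, $\hat w=\mu$, which is the limit of the supervised estimate $\frac1n\sum_i y_ix_i$.

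**Definition 1 (Overhead).** A domain *solves* $\mu$ at rate $q$ if its student with $q_+=q_-=q$ has robust error at most $1\%$. It has *overhead* $\kappa\ge1$ if it solves every $\mu$ with $\|\mu\|_K\ge\kappa$. Let $\kappa_q(K)$ be the infimum of the overheads of all domains at rate $q$.

**Remark 1.** In-domain data and $\mathcal N(0,I_d)$ both return $\tilde w\propto\mu$ and $\tilde b=0$. By Lemma 1(d), this student has overhead of order $R$, the ratio of the circumradius of $K$ to its inradius. So $R$ is the baseline to beat.

**Notations and terminology.** A seminorm has *distortion* $D$ if some multiple of it lies between $\|\cdot\|_K$ and $D\|\cdot\|_K$. The $L_1$ distortion $c_1(K)$ is the infimum of the distortions of $w\mapsto\mathbb E|\langle w,X\rangle|$ over integrable random vectors $X$. A vector $\xi\sim\mathrm{Ter}(\rho)$ has independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability $\rho$. The constants $c,C$ and those in $\lesssim,\asymp$ are universal.

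## 3 Theoretical Results

### 3.1 A single domain for all tasks

**Theorem 1 (Overhead of a fixed domain).** *For every attack norm:*

*(a) We have $c_1(K)/36\le\kappa_{1/2}(K)\le c_1(K)$.*

*(b) Even if $q_+,q_-\ge q$ are chosen separately for each task, every domain has overhead at least $q\,c_1(K)/18$.*

*(c) There is a fixed set of $O(d\log d)$ unlabeled points with the following property. If $\|\mu\|_K\ge5c_1(K)$ and the teacher is fitted on $n\ge d$ labeled samples, the student at rate $1/2$ has robust error at most $1\%$ with probability at least $1-e^{-d/2}$.*

The lower bounds assume nothing about the symmetry, tails or cluster structure of the domain.

**Proposition 1 (Dichotomy at $p=2$).** *For $\ell_p$ attacks,*
$$\kappa_{1/2}(K)\asymp1\quad(1\le p\le2),\qquad \kappa_{1/2}(K)\asymp R=\frac{\varepsilon d^{1/2-1/p}+s}{\varepsilon+s}\quad(2\le p\le\infty).$$
*For $p=1$ and $s<\varepsilon$, the salt-and-pepper noise $\mathrm{Ter}(s^2/\varepsilon^2)$ has constant overhead.*

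For $p<2$ the baseline $R$ can be of order $d^{1/p-1/2}$, so the unlabeled domain does act as a regularizer. For $p\ge2$, no fixed domain beats the baseline by more than a constant factor.

### 3.2 Getting past the barrier

For $\ell_\infty$ attacks, let $k=s^2/\varepsilon^2$ and assume $1\le k\le d$. Then $R\asymp\sqrt{d/k}$.

**How much a helpful domain must know.** Suppose that someone who knows the task picks the domain from a fixed library. Let $N_q(\kappa)$ be the least size of a library in which every $\mu$ with $\|\mu\|_K\ge\kappa$ is solved at rate $q$ by some member. The choice of domain then carries $\log_2N_q(\kappa)$ bits.

**Theorem 2 (Information in the domain).** *For $\ell_\infty$ attacks and $10\le\kappa\le c\sqrt{qd/k}$,*
$$\log N_q(\kappa)\gtrsim\frac k{\kappa^2}\log\frac{qd}{k\kappa^2}+\log\frac{qd}{\kappa^2}.$$
*For $q=1/2$ this is tight. It is attained by standard Gaussians supported on subsets of the coordinates.*

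Constant overhead thus costs order $k\log(d/k)$ bits, the cost of naming $k$ features. The optimal domains project the teacher onto a set of coordinates, as does the shared-sparsity algorithm of Deng et al. (their Theorem 6). In this sense no other kind of shared structure is more economical.

**Discarding most of the data helps.**

**Theorem 3 (Confidence filtering).** *Let $0<q\le1/2$.*

*(a) For every attack norm, $\kappa_q(K)\gtrsim\sqrt q\,c_1(K)$, and $\kappa_q(K)\to1$ as $q\to0$.*

*(b) For $\ell_\infty$ attacks with $qd\ge k\log(1/q)$,*
$$\kappa_q(K)\asymp\sqrt{\frac dk}\;\min\Big\{1,\sqrt{q\log(1/q)\log(2k)}\Big\}.$$

When filtering helps, the rate in (b) is attained by sparse noise with truncated Pareto entries.

**A second round helps much more.** Deng et al. propose iterating pseudo-labeling to improve label quality. Iteration turns out to help even when the first teacher is Bayes optimal for the standard error.

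**Theorem 4 (Two rounds).** *For every attack norm there are fixed symmetric domains $Q_1,Q_2$ with the following property. Let $\mu$ label $Q_1$, and let the resulting student label $Q_2$, both at rate $1/2$. If $\|\mu\|_K\ge4$, the second student has robust error at most $1\%$.*

## 4 Examples

We give two analytic illustrations and report no experiments.

**One-pixel images.** Consider $\ell_1$ attacks with $s=1$, $\varepsilon=\sqrt d$ and $\mu=2e_1+2\cdot1_d/\sqrt d$. The in-domain student has robust error at least $\Phi((\sqrt d/2-4)/\sigma)$, which tends to $100\%$. The $2d$ points $\pm e_i$ give $\tilde w\propto1_d$. This satisfies (1), so its robust error is at most $1\%$.

**The scaling of Deng et al.** Consider $\ell_\infty$ attacks with $\sigma\asymp d^{1/4}$ and $\varepsilon\asymp1$, so that $k\asymp\sqrt d$.

| Unlabeled data | Overhead |
|---|---|
| In-domain, or the best fixed domain | $\Theta(d^{1/4})$ |
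| Best fixed domain at rate $q=(k/d)\log d$ | $\Theta(\log^{3/2}d)$ |
| Domain chosen using $\Theta(\sqrt d\log d)$ bits (necessary) | at most $10$ |
| Two fixed domains in sequence | at most $4$ |

## 5 Further Discussions

Our lower bounds concern the class-mean student. They measure the robustness supplied by the unlabeled domain, since this student never sees the attack. They do not restrict a learner that optimizes the robust loss directly (Dan et al., 2020).

We leave open the corresponding question for logistic and max-margin students, and the exact order in Theorem 3(b) for smaller $q$. Our second domain in Theorem 4 may also be exponentially large. It would be useful to know which norms admit one of polynomial size.

## References

- Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- Bhagoji, Cullina, Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
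- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Bretagnolle, Dacunha-Castelle, Krivine (1966). Lois stables et espaces $L^p$. *Ann. IHP B* 2.
- Carmon, Raghunathan, Schmidt, Liang, Duchi (2019). Unlabeled data improves adversarial robustness. arXiv:1905.13736.
- Chen, Wei, Kumar, Ma (2020). Self-training avoids using spurious features under domain shift. arXiv:2006.10032.
- Dan, Wei, Ravikumar (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384.
- Dang, Patil, Rinaldo (2026). Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.
- Deng, Zhang, Ghorbani, Zou (2021). Improving adversarial robustness via unlabeled out-of-domain data. arXiv:2006.08476.
- Gowal et al. (2021). Improving robustness using generated data. arXiv:2110.09468.
- Huang, Slomka (2017). Approximations of convex bodies by measure-generated sets. arXiv:1706.07112.
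- Johnson, Schechtman (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* 17.
- Koshevoy, Mosler (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* 25.
- Mobahi, Farajtabar, Bartlett (2020). Self-distillation amplifies regularization in Hilbert space. arXiv:2002.05715.
- Montgomery-Smith (1990). The distribution of Rademacher sums. *Proc. AMS* 109.
- Nagaev (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- Saberi et al. (2024). Out-of-domain unlabeled data improves generalization. arXiv:2310.00027.
- Schmidt et al. (2018). Adversarially robust generalization requires more data. *NeurIPS*.
- Sehwag et al. (2022). Robust learning meets generative models. *ICLR*.
- Talagrand (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS* 108.
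- Tsipras et al. (2019). Robustness may be at odds with accuracy. *ICLR*.
- Yang et al. (2020). Randomized smoothing of all shapes and sizes. *ICML*.

# Appendix

## A Omitted Proofs

### A.1 Notation and a basic lemma

We first verify (1). Put $m=(\langle w,\mu\rangle-\varepsilon\|w\|_{B^\circ})/(\sigma\|w\|_2)$ and $\beta=\langle w,b\rangle/(\sigma\|w\|_2)$. The robust error is $\frac12\Phi(-m+\beta)+\frac12\Phi(-m-\beta)$. It is at least $1/2$ if $m\le0$, and is minimized at $\beta=0$ if $m>0$. This gives both directions.

For an integrable variable $f$, let
$$T_q(f)=\max\{\mathbb E[\omega f]/q:\ 0\le\omega\le1,\ \mathbb E\omega=q\}$$
be the mean of its top fraction $q$. This functional is monotone and sublinear. Translating $Q$ does not change $\tilde w$, so let $x$ be a centered sample from $Q$. Define
$$h(w)=\tfrac12T_{q_+}(\langle w,x\rangle)+\tfrac12T_{q_-}(-\langle w,x\rangle),\quad g(w)=\mathbb E|\langle w,x\rangle|,\quad H(w)=T_q(|\langle w,x\rangle|).$$
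The lower bounds use only condition (1), so in them we may also rescale $Q$.

**Lemma 1.**

*(a) $\langle\tilde w,w\rangle\le h(w)$ for all $w$, with equality at $w=\hat w$.*

*(b) If $\hat w=\mu$, the student satisfies (1), and $\|\mu-u\|_K\le1/2$, then $0<h(\mu)\le2h(u)$.*

*(c) If $q_\pm\ge q$, then $g/4\le h\le g/(2q)$. If $q_\pm=q$, then $h\le H\le4h$.*

*(d) Let $q_\pm=q$. If $Q$ has overhead $\kappa$, then $h$ has distortion $9\kappa$. If $Q$ is symmetric and $h$ has distortion $D$, then $Q$ has overhead $D$.*

*Proof.* (a) The two pseudo-classes define feasible weights $\omega$, which are optimal for $w=\hat w$.

(b) We have $h(u)\ge\langle\tilde w,u\rangle\ge h(\mu)-\frac12\|\tilde w\|_{K^\circ}\ge h(\mu)/2>0$.

(c) Let $f=\langle w,x\rangle$. Then $0\le T_a(f)\le\mathbb Ef_+/a=\mathbb E|f|/(2a)$. For $a\le1/2$, the weight $\omega=\frac12+\frac14(\operatorname{sgn}f-\mathbb E\operatorname{sgn}f)$ shows that $T_a(f)\ge T_{1/2}(f)\ge\mathbb E|f|/2$. One of $q_\pm$ is at most $1/2$, so the first claim follows.

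For the second, $h\le H$ by monotonicity, and $H\le T_q(f_+)+T_q(f_-)$. It remains to show $T_q(f_+)\le2T_q(f)$. If $\mathbb P(f>0)\ge q$, then $T_q(f_+)=T_q(f)$. Otherwise take $\omega=1$ on $\{f>0\}$ and constant elsewhere. The constant is at most $1/2$, so $qT_q(f)\ge\mathbb Ef_+/2=qT_q(f_+)/2$.

(d) Let $\|u\|_K=\kappa+1/2$ and $\|v\|_K=1/2$. The task $u+v$ is solved, so (b) gives $h(u)>0$ and
$$h(v)\le h(u+v)+h(-u)\le2h(u)+h(-u). \tag{2}$$
Since $h$ is even, its distortion is at most $3(2\kappa+1)\le9\kappa$.

Conversely, rescale so that $\|\cdot\|_K\le h\le D\|\cdot\|_K$. By (a), $\|\tilde w\|_{K^\circ}\le D$ and $\langle\tilde w,\mu\rangle\ge\|\mu\|_K$. Symmetry gives $\tilde b=0$, so (1) suffices. ∎

### A.2 Proof of Theorem 1

Take $u,v$ as in (2), and let $h$ use the fractions chosen for the task $u+v$. Then (2) and Lemma 1(c) give $g(u)>0$ and $g(v)\le(6/q)g(u)$. Hence $c_1(K)\le6(2\kappa+1)/q\le18\kappa/q$. This proves (b) and the lower bound in (a).

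For the upper bound, multiply $X$ by an independent sign and use its law as the domain. At rate $1/2$ we have $h(w)=\mathbb E|\langle w,X\rangle|$, so Lemma 1(d) applies.

For (c), every $d$-dimensional subspace of $L_1$ embeds into $\ell_1^N$ with distortion $3/2$ and $N\lesssim d\log d$ (Talagrand, 1990). So the uniform law on some $2N$ points $\pm z_i$ satisfies $\|\cdot\|_K\le h\le D\|\cdot\|_K$ with $D=2c_1(K)$. Gaussian concentration gives $\|\hat w-\mu\|_2\le2\sigma\le s$ with probability at least $1-e^{-d/2}$. On this event $\|\hat w-\mu\|_K\le1$, and
$$\langle\tilde w,\mu\rangle\ge h(\hat w)-h(\hat w-\mu)\ge\|\mu\|_K-1-D\ge D\ge\|\tilde w\|_{K^\circ}.\qquad∎$$

### A.3 Proof of Proposition 1

A Gaussian $X$ shows that $c_1(K)\le R$ for every $K$.

Let $p\ge2$, and let $v$ be a uniform sign vector. Khintchine's inequality gives, for any $X$,
$$\mathbb E|\langle v/\sqrt d,X\rangle|\ge\frac{\mathbb E\|X\|_2}{\sqrt{2d}}\ge\frac1{\sqrt2\,d}\sum_i\mathbb E|X_i|.$$
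Since $\|e_i\|_K=R\|v/\sqrt d\|_K$, we obtain $c_1(K)\ge R/\sqrt2$.

Let $p<2$. If $s\ge\varepsilon$, then $R\le2$. Otherwise rescale so that $K=\rho^{-1/p}B_p+\rho^{-1/2}B_2$, where $\rho^{1/p-1/2}=s/\varepsilon$. Take $\xi\sim\mathrm{Ter}(\rho)$ and $n(w)=\|\langle w,\xi\rangle\|_{L_p}$. We claim that $n\asymp\|\cdot\|_K$. This is a Rosenthal-type inequality (Johnson and Schechtman, 1989), and we check that it is uniform in $p$.

First, $n(w)\le\min\{\rho^{1/p}\|w\|_p,\rho^{1/2}\|w\|_2\}$, so $n\le2\|\cdot\|_K$.

Next, suppose $n(w)=1$ and put $Y=\sum_i w_i^2\xi_i^2$. Khintchine's inequality gives $\mathbb EY^{p/2}\le2$, so $\mathbb P(Y\le16)\ge1/2$. Therefore
$$e^{-16}/2\le\mathbb Ee^{-Y}\le\exp\Big(-\frac\rho2\sum_i\min\{w_i^2,1\}\Big).$$
With $I=\{i:|w_i|>1\}$, this gives $\rho|I|+\rho\|w_{I^c}\|_2^2\le34$. Also, $Y^{p/2}$ is at least the average of $|w_i|^p$ over those $i\in I$ with $\xi_i\ne0$. Jensen's inequality then gives $2\ge\rho\|w_I\|_p^p/(1+\rho|I|)$. Hence $\|w\|_K\lesssim1$.

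Finally, $L_p$ embeds isometrically into $L_1$ for $1\le p\le2$ (Bretagnolle et al., 1966). For $p=1$, the domain $\mathrm{Ter}(\rho)$ itself has $h=n$. ∎

### A.4 Proof of Theorem 2

For $\ell_\infty$ attacks, rescale so that $K=B_\infty+\sqrt kB_2$. Suppose $\xi$ is ternary with $m$ nonzero entries. Testing against $\xi$ gives $\|\xi\|_K\ge(1+\sqrt{k/m})^{-1}$. If $m$ is binomial with mean $j\ge1$, the Paley–Zygmund inequality yields
$$\mathbb P\Big(\|\xi\|_K\ge(1+\sqrt{2k/j})^{-1}\Big)\ge\mathbb P(m\ge j/2)\ge1/8. \tag{3}$$

The main step shows that a domain is unlikely to help unless the strong features of the task are large in one quadratic form of small trace.

**Lemma 2.** *Let $v$ be uniform on $[-\frac12,\frac12]^d$ and let $L\ge\log2$. For every domain $Q$ there is a matrix $0\preceq A\preceq I$ with $\operatorname{tr}A\lesssim L+k/q$ such that*
$$u^\top Au\le k/4\quad\Longrightarrow\quad\mathbb P_v(Q\text{ solves }u+v\text{ at rate }q)\le e^{-L}.$$

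*Proof.* If $H\equiv0$, no task is solved. Otherwise $H(v)$ has no atoms, and we rescale $Q$ so that $\mathbb P(H(v)\le1)=e^{-L}$. Let $\nu$ be the law of $v$ conditioned on this event. It is uniform on a symmetric convex body.

Let $F$ be spanned by the eigenvectors of the covariance of $\nu$ with eigenvalue below $1/48$. Put $m=\dim F$, and let $P$ be the projection onto $F^\perp$. Markov's inequality gives $\nu(\|P_Fv\|_2^2\le m/24)\ge1/2$. Without conditioning, $\|P_Fv\|_2^2$ has mean $m/12$, and the Hanson–Wright inequality bounds the probability of the same event by $2e^{-cm}$ (Rudelson and Vershynin, 2013). Thus $e^{-L}/2\le2e^{-cm}$, and $m\lesssim L$.

The $L_1$ and $L_2$ norms of a log-concave variable agree up to a universal factor (Borell, 1974). Hence $\mathbb E_\nu|\langle v,x\rangle|\gtrsim\|Px\|_2$ for every $x$. By convexity of $T_q$,
$$\tau:=T_q(\|Px\|_2)\lesssim\mathbb E_\nu H(v)\le1.$$

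We now use the standard change of density from factorization theory. With $0/0=0$, set
$$M=\frac{16\tau}q\,\mathbb E\frac{Px(Px)^\top}{\|Px\|_2},\qquad\text{so that}\quad\operatorname{tr}M\le\frac{16\tau^2}q.$$
For each feasible weight $\omega$, Cauchy–Schwarz gives
$$\Big(\frac{\mathbb E\,\omega|\langle w,Px\rangle|}q\Big)^2\le\frac{\mathbb E\,\omega\|Px\|_2}q\cdot\frac1q\,\mathbb E\frac{\langle w,Px\rangle^2}{\|Px\|_2}.$$
Therefore $H(Pw)^2\le w^\top Mw/16$.

Let $G$ be spanned by $F$ and the eigenvectors of $M$ with eigenvalue above $1/k$. It is $M$-invariant because $M$ vanishes on $F$. Put $A=P_G+kMP_{G^\perp}$. Then $0\preceq A\preceq I$ and $\operatorname{tr}A\le m+k\operatorname{tr}M$.

Suppose $u^\top Au\le k/4$, and let $u'=P_{G^\perp}u$. Then $H(u')\le1/8$ and $v+P_Gu\in K/2$. If $Q$ solves $u+v$, Lemma 1(b,c) gives $H(u+v)\le8H(u')\le1$. By Anderson (1955), translating a symmetric convex set cannot increase its probability under a symmetric log-concave law. So this event has probability at most $e^{-L}$. ∎

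**Lemma 3.** *If $\xi\sim\mathrm{Ter}(\rho)$, $0\preceq A\preceq I$, $\beta>0$ and $\rho e^\beta\le1$, then*
$$\mathbb E\exp(\beta\,\xi^\top A\xi/4)\le\exp(\rho e^\beta\operatorname{tr}A).$$

*Proof.* We have $(2\beta)^nn!/(2n)!\le\beta^n/n!\le e^\beta$. Comparing power series gives $\cosh t-1\le e^\beta(e^{t^2/(2\beta)}-1)$.

Let $S$ contain each coordinate independently with probability $\rho e^\beta$. Let $\zeta$ have independent $\mathcal N(0,1/\beta)$ entries on $S$ and vanish elsewhere. Then $\mathbb Ee^{\langle a,\xi\rangle}\le\mathbb Ee^{\langle a,\zeta\rangle}$ for every $a$. Averaging over $a\sim\mathcal N(0,\beta A/2)$ gives
$$\mathbb Ee^{\beta\xi^\top A\xi/4}\le\mathbb E\det(I-A_{SS}/2)^{-1/2}\le\mathbb Ee^{\operatorname{tr}A_{SS}/2}\le\prod_i(1+\rho e^\beta A_{ii}).\qquad∎$$

**Lower bound.** Let $\Lambda=\log(qd/(k\kappa^2))$, which is a large constant or more when $c$ is small. Consider a library of size $N$, and put $L=\log(2N)$. The expression to be proved as a lower bound is at most $3k\Lambda$, so we may assume $L\le4k\Lambda$. Lemma 2 then gives matrices $A_1,\dots,A_N$ of trace at most $T:=Ck\Lambda/q$, where $T\ge k$.

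Let $I$ be the set of $i$ with $\sum_l(A_l)_{ii}\le2NT/d$. Then $|I|\ge d/2$. Let $\xi$ be $\mathrm{Ter}(\rho)$ on $I$ and zero elsewhere, with $\rho=k/|I|$. Put $u=4\kappa\xi$ and $r=k/(64\kappa^2)$.

By (3), $\|u\|_K\ge\kappa+1/2$ with probability at least $1/8$. For such $u$, the library solves $u+v$ for every $v$ in the cube. Since $Ne^{-L}=1/2$, Lemma 2 forces $u^\top A_lu>k/4$ for some $l$. Thus
$$\frac18\le\sum_l\mathbb P(\xi^\top A_l\xi>r). \tag{4}$$

We bound each term in two ways, using $\rho T/r\le128C\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$.

First, $\rho e^{\Lambda/2}\le2\sqrt{k/d}\le1$. Lemma 3 with $\beta=\Lambda/2$ therefore bounds each term by $e^{-r(\Lambda/8-1)}\le e^{-r\Lambda/16}$.

Second, $\xi^\top A_l\xi$ has mean at most $r/2$. Its variance is at most
$$\rho\sum_{i\in I}(A_l)_{ii}^2+2\rho^2\operatorname{tr}A_l^2\le\rho T\Big(\frac{2NT}d+2\rho\Big)\le\frac{4N(\rho T)^2}k.$$
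Chebyshev's inequality bounds each term by $16Ne^{-\Lambda}/k=16N\kappa^2/(qd)$.

Now (4) gives $8N\ge e^{r\Lambda/16}$ and $N^2\ge qd/(128\kappa^2)$. The latter also ensures $N\ge8$. Taking logarithms proves the bound.

**Upper bound.** The standard Gaussian on a coordinate set $S$ gives $\tilde w\propto\mu_S$. By (1), it solves $\mu$ whenever
$$\|\mu_S\|_2\ge\sqrt{|S|}+\sqrt k. \tag{5}$$
Let $a_1\ge a_2\ge\cdots$ be the sorted values of $\mu_i^2$, and let $Z=\sum_{i\le\lceil k\rceil}a_i$. Splitting off these coordinates shows that $\mu\in\sqrt{Z/k}\,K$. So $\|\mu\|_K\ge\kappa$ implies $Z\ge\kappa^2k$ and $a_1\ge\kappa^2/2$.

Put $b=\lfloor\kappa^2/100\rfloor$. Include in the library the $\lceil d/b\rceil$ blocks of a partition of the coordinates into sets of size at most $b$. If $a_1\ge4k$, the block containing the largest coordinate satisfies (5). This finishes the case $\kappa^2\ge8k$.

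Now suppose $\kappa^2<8k$ and $a_1<4k$. Let $n=\lceil k/b\rceil\lesssim k/\kappa^2$. Divide the largest $nb\le2k$ coordinates into $n$ consecutive groups of size $b$. The smallest value in a group is at least the average of the next group. So any $S$ meeting all groups has
$$\|\mu_S\|_2^2\ge(Z-ba_1)/b\ge96k,$$
and it satisfies (5) if $|S|\le64k$.

Draw $S$ by including each coordinate independently with probability $k/d$. It meets all groups with probability at least $(kb/2d)^n$. Conditioned on this, $\mathbb E|S|\le n+k\le3k$, so $|S|\le64k$ with probability at least $1/2$. There are at most $d^{2k}$ configurations of groups. By a union bound, some collection of $O((2d/kb)^nk\log d)$ sets works for all of them.

Hence $\log N\lesssim(k/\kappa^2)\log(d/(k\kappa^2))+\log d$. Here $\kappa^4<8k\kappa^2\le d$, so $\log d\le2\log(d/\kappa^2)$. ∎

### A.5 Proof of Theorem 3

**Part (a).** If $Q$ has overhead $\kappa$, then $H$ has distortion $36\kappa$ by Lemma 1. Let $n=\lceil1/q\rceil$ and $X=\sum_{i\le n}r_ix_i$, with independent signs $r_i$ and independent copies $x_i$ of $x$. Put $Z=\mathbb E\max_i|\langle w,x_i\rangle|$. Then $Z\le\mathbb E|\langle w,X\rangle|\le\sqrt nZ$.

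If $f^*$ is the decreasing rearrangement of $|\langle w,x\rangle|$, then $Z=\int_0^1f^*(t)\,n(1-t)^{n-1}dt$. The weight lies in $[1/(4q),2/q]$ for $t\le q$, and $f^*(t)\le H(w)$ for $t>q$. So $H(w)/4\le Z\le3H(w)$, and $c_1(K)\lesssim\kappa/\sqrt q$.

For the limit, let $Q$ be uniform on a fine finite symmetric net $\Theta$ of $K^\circ$. When $q\le1/|\Theta|$, we have $h(w)=\max_{\theta\in\Theta}\langle\theta,w\rangle$, whose distortion is arbitrarily close to $1$.

**Part (b), upper bound.** The Gaussian domain gives $\kappa_q\lesssim\sqrt{d/k}$. For the other bound, put $m=qd(1+\log k)/k$, so that $m\ge\log(1/q)$. Let $x$ have independent symmetric entries with $|x_i|\le1$ and
$$\mathbb P(|x_i|>t)=q\min\{1,1/(kt^2)\},\qquad0<t<1.$$
Then $\mathbb Ex_i^2=m/d$.

If $w\notin K$, then $\sum_{|w_i|>1}w_i^2>k$, so $\sum_i\mathbb P(|w_ix_i|>1)\ge q$. Lévy's inequality gives
$$\mathbb P(\langle w,x\rangle>1)\ge\tfrac14\mathbb P(\max_i|w_ix_i|>1)\ge q/8.$$
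Thus $h\ge\|\cdot\|_K/8$.

If $\|w\|_\infty\le1$ and $0<\lambda\le1$, then $\mathbb Ee^{\lambda\langle w,x\rangle}\le e^{\lambda^2m}$. Jensen's inequality gives $h(w)\le\lambda m+\lambda^{-1}\log(1/q)$, so $h(w)\le2\sqrt{m\log(1/q)}$. If $\|w\|_2\le\sqrt k$, Cauchy–Schwarz gives $h(w)\le\sqrt{1+\log k}\lesssim\sqrt{m\log(1/q)}$. Adding the two bounds controls $h$ on $K$, and Lemma 1(d) applies.

**Part (b), lower bound.** We use two published inequalities.

- *Montgomery-Smith (1990).* Let $J(x,t)=\min\{\|x'\|_1+t\|x''\|_2:x=x'+x''\}$. For a uniform sign vector $v$, $\mathbb P(\langle v,x\rangle\ge J(x,t)/C_0)\ge e^{-C_0t^2}/C_0$, with $C_0\ge1$ universal.
- *Fuk–Nagaev (Nagaev, 1979).* For independent centered $X_i$ of total variance at most $V$, $\mathbb P(|\sum_i X_i|>t)\le Ct^{-3}\sum_i\mathbb E|X_i|^3+2e^{-ct^2/V}$.

Rescale a domain of overhead $\kappa$ so that $\|\cdot\|_K\le H\le D\|\cdot\|_K$ with $D=36\kappa$. We may assume that $kD^2/d$ is below a small constant, since otherwise we are done. Put $\ell=\log(e/q)$.

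*Weak features.* Every sign vector has $H(v)\le D$, which implies $\mathbb E_x(|\langle v,x\rangle|-D)_+\le qD$. Hence $\Gamma(x):=\mathbb E_v(|\langle v,x\rangle|/D-1)_+$ satisfies $\mathbb E\Gamma\le q$. Khintchine's inequality gives $\|x\|_2\le\sqrt2D(1+\Gamma(x))$.

When $\Gamma(x)\le1$, put $\ell_x=\log(e/\max\{q,\Gamma(x)\})\ge1$. We claim that
$$x=x'+x'',\qquad\|x'\|_1\lesssim D,\qquad\|x''\|_2^2\lesssim D^2/\ell_x. \tag{6}$$
If $\ell_x$ is below a universal constant, take $x'=0$. Otherwise, note that $\mathbb P_v(|\langle v,x\rangle|\ge2D)\le e^{1-\ell_x}$. Montgomery-Smith's inequality with $t^2=\ell_x/(2C_0)$ then forces $J(x,t)\le2C_0D$, proving (6).

*Strong features.* Let $j$ range over the $n=1+\lfloor\log_2k\rfloor$ powers of two in $[1,k]$. Put $u_j=3\sqrt{k/j}\,\xi$ with $\xi\sim\mathrm{Ter}(j/d)$, and
$$\varphi_j(x)=\mathbb E_{u_j}(|\langle u_j,x\rangle|-1/2)_+.$$
By (3), $H(u_j)\ge1$ with probability at least $1/8$. Since $T_q(|f|)\le\frac12+\mathbb E(|f|-\frac12)_+/q$, we obtain
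$$\mathbb E\varphi_j(x)\ge q/16. \tag{7}$$

*Comparison.* If $\Gamma(x)>1$, then $\varphi_j(x)\le3\sqrt{k/d}\,\|x\|_2\le\Gamma(x)/200$.

Otherwise use (6), and put $X_i=(u_j)_ix_i''$. Bound the contributions of $x'$ and of the terms $X_i1\{|X_i|>1\}$ by their first moments. For the remaining sum, integrate the Fuk–Nagaev bound over $t\ge1/2$. This gives
$$\varphi_j(x)\le\frac{3\sqrt{jk}}d\|x'\|_1+C\sum_i\mathbb E\min\{|X_i|,|X_i|^3\}+Ce^{-c/V},\qquad V=\frac{CkD^2}{d\,\ell_x}.$$
Because $kD^2/d$ is small, the last term is at most $e^{1-\ell_x}/200\le(q+\Gamma(x))/200$.

With $a_{ij}=3\sqrt{k/j}\,|x_i''|$, the $i$th middle expectation equals $(9k/d)(x_i'')^2\min\{a_{ij},1/a_{ij}\}$. The first two terms therefore sum geometrically over $j$. For every $x$ we obtain
$$\sum_j\varphi_j(x)\le\frac{n(q+\Gamma(x))}{200}+\frac{Ck}d\Big(D+\frac{D^2}{\ell_x}\Big)1\{\Gamma(x)\le1\}.$$
Moreover, $\mathbb E[\ell_x^{-1};\Gamma\le1]\le2/\ell+\mathbb P(\Gamma>\sqrt q)\lesssim1/\ell$. Taking expectations and using (7) gives $m\lesssim D+D^2/\ell$. Since $m\gtrsim\ell$, we conclude that $D\gtrsim\sqrt{m\ell}$. ∎

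### A.6 Proof of Theorem 4

The first round places a reference value in the student's weights. The second round uses that value as a confidence threshold.

Rescale so that $K$ has circumradius $1$, and take $e\in K$ with $\|e\|_2=1$. Then $e\in K^\circ$ as well. Put
$$\Delta(w)=\min_a\|w-ae\|_K=\max_{\theta\in K^\circ\cap e^\perp}\langle\theta,w\rangle,\qquad W=\max_{\|w\|_2=1}\|w\|_K.$$
Write $z=\mu/\|\mu\|_2$, $z_0=\langle e,z\rangle$ and $\Delta=\Delta(z)$. Since $\|\cdot\|_2\le\|\cdot\|_K$,
$$1\le z_0^2+\Delta^2,\qquad\|z\|_K\le|z_0|+2\Delta. \tag{8}$$

Choose a finite symmetric set $\Theta\subset K^\circ\cap e^\perp$ of nonzero vectors with $\max_{\theta\in\Theta}\langle\theta,w\rangle\ge0.99\Delta(w)$ for all $w$. Put $t_j=0.7(1.01)^j$ for $0\le j\le J$, where $t_J\ge W$. For parameters $M>1$ and $0<\eta\le0.01$, define the domains as follows.

- $Q_1$ is an equal mixture of $\mathrm{Unif}\{\pm e\}$ and $\mathcal N(0,\frac\pi2\eta^2I_d)$.
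- $Q_2$ is the law of $\pm M^j(\eta t_je+\theta)$, with the sign, $j$ and $\theta\in\Theta$ uniform.

The first student is proportional to $\pm e+\eta z$, where the sign satisfies $\pm z_0\ge0$. Both domains are unchanged on replacing $e$ by $-e$, so assume the sign is positive.

This student gives $\eta t_je+\theta$ the score $\eta[t_j(1+\eta z_0)+\langle\theta,z\rangle]$. Group $\Theta$ into pairs $\pm\theta$, named so that $\langle\theta,z\rangle\ge0$. Up to a common positive factor, each pair at level $j$ contributes either $M^j\theta$ or $M^j\eta t_je$ to the second student. The first outcome requires $\langle\theta,z\rangle\ge t_j$, and is certain if $\langle\theta,z\rangle>1.01t_j$.

Thus the second student has $\tilde b=0$ and $\tilde w=\sum_l\alpha_lf_l$, with $\alpha_l>0$ and $f_l\in K^\circ$. Call $\langle f_l,z\rangle-\|z\|_K/4$ the *surplus* of a term. It suffices to show that the $\alpha$-weighted sum of the surpluses is nonnegative, because then
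$$\langle\tilde w,\mu\rangle\ge\tfrac14\|\mu\|_K\sum_l\alpha_l\ge\sum_l\alpha_l\ge\|\tilde w\|_{K^\circ}.$$

*Case $\Delta\le0.8$.* By (8), $z_0\ge0.6$ and $\|z\|_K\le\min\{4z_0,2.6\}$. Since $t_j\ge0.7$, every surplus is nonnegative.

*Case $\Delta>0.8$.* By (8), $\|z\|_K/4\le0.8125\Delta$. Let $i$ be the least index with $t_i\ge0.9\Delta$. Then $1.01t_i<0.99\Delta$, so some term $M^i\theta$ occurs. Every $\theta$-term at level $i$ or above has surplus at least $0.07$, and every other term has surplus at least $-W$. The weighted sum is therefore at least
$$M^i\big[0.07-W|\Theta|(J+1)(M^{-1}+\eta t_JM^J)\big].$$
This is positive once $M$ is large and then $\eta$ is small. Neither choice depends on $\mu$. ∎
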